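\documentclass[onecolumn,draftclsnofoot,11pt]{IEEEtran}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\rmF}{\mathrm{F}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\imag}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\WB}{\mathcal{W}_B}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Nt}{\mathsf{N}_t}
\newcommand{\Nc}{\mathsf{N}_c}
\newcommand{\pmin}{p_{\min}}

\title{\huge A Short Proof of Finite-Sample Recovery Guarantees for Hamiltonian Learning from Time-Resolved Measurements}
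\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the recovery theorem of Sohail, Sudharshan, Pradhan, and Rao for learning a Hamiltonian from a fixed measurement performed at random times. One integration by parts in time expresses the empirical Hessian, at all parameter values at once, as a linear function of a single sample mean in a Hilbert space. A variance computation and McDiarmid's inequality then replace the matrix concentration and covering arguments of the original proof. The conclusion is also stronger. For $c$ parameters and fixed model constants, the sufficient number of sampled times falls from $\tilde{\calO}(c^3)$ to $\calO(c^{5/2})$, and one measurement per time is enough. The error decays as the inverse square root of the total number of measurements, and the minimizer need not be an interior point. The same argument gives the accompanying uniform convergence theorem.
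\end{abstract}

\section{Introduction}

A single-cell sequencing experiment observes each cell once, and pseudotime methods arrange these observations along a developmental trajectory. Sohail, Sudharshan, Pradhan, and Rao \cite{sohail} model such data as the outcomes of a fixed quantum measurement on a state that evolves under a Hamiltonian with $c$ unknown weights. Inferring a gene regulatory network then amounts to maximum-likelihood Hamiltonian learning from $\Nt$ random times, with $\Nc$ outcomes at each time.

Their main result \cite[Theorem~1]{sohail} assumes that the expected loss is $\mu_0$-strongly convex on a ball and that the likelihoods are bounded below. It states that
\begin{equation}\label{eq:old_samples}
\Nt=\tilde{\calO}\Big(\frac{c^3}{\varepsilon^2}\log\frac1\delta\Big)
\quad\text{and}\quad
\Nc=\tilde{\calO}\Big(\frac{c^3}{\varepsilon^2}\log\frac{\Nt}{\delta}\Big)
\end{equation}
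suffice to make the empirical loss $(1-2\varepsilon)\mu_0$-strongly convex with probability at least $1-2\delta$. Here $\tilde{\calO}$ suppresses model constants and logarithms of $c$ and $1/\varepsilon$. If the empirical minimizer $\hw$ is almost surely an interior point, then with probability at least $1-3\delta$ its distance from the true weights also satisfies
\begin{equation}\label{eq:old_error}
\|\hw-\bfw^*\|\le\calO\bigg(\frac{1}{(1-2\varepsilon)\mu_0}\sqrt{\frac{c}{\Nc}\log\frac{\Nt}{\delta}}\bigg).
\end{equation}

The difficulty is to control the empirical Hessian on the whole ball. The proof in \cite{sohail}, which is the only one we know of, separates fluctuations within a time from fluctuations across times. It applies the matrix Bernstein inequality to each, and takes union bounds over the times and over a net of the ball. Passing from the net to the ball requires a Lipschitz estimate for the Hessian, derived from integrals of nested commutators. Mei, Bai, and Montanari \cite{mei} also use nets in their general theory of empirical Hessians. Foster, Sekhari, and Sridharan \cite{foster} avoid nets for generalized linear models and robust regression by means of vector-valued Rademacher complexities.

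Likelihood methods have also been analyzed in other quantum settings. Wilde et al.\ \cite{wilde} prove that, for a fixed set of times, the error of the maximum-likelihood Hamiltonian decays asymptotically as the inverse square root of the size of the data set. Krastanov et al.\ \cite{krastanov} observe numerically that accuracy is governed by the total number of measurements, and not by how they are grouped. Finite-sample likelihood bounds for general quantum models appear in \cite{kwon,ning}.

Our proof uses the fact that time is one-dimensional, however many weights there are. A sampling error can therefore be bounded by the smoothness of the integrand in time, multiplied by one quantity that depends on the sample alone. This is the principle of Koksma's inequality and its $L^2$ form \cite{koksma,zaremba}, which has been applied to generalization error in \cite{kawaguchi,mishra}. The concentration step is the standard one for kernel classes and kernel mean embeddings \cite{bartlett,gretton}. These tools are classical, and our contribution is to use them in place of the argument of \cite{sohail}, with the following results.

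\textbf{1. A Short Proof of the Recovery Theorem:}
We derive the theorem from two elementary lemmas, both proved in full. The only results quoted are Duhamel's formula and McDiarmid's inequality. The proof has no net, no matrix concentration inequality, no two-level decomposition, and no commutator expansion.

\textbf{2. Stronger Statistical Guarantees:}
We remove the conditions on $\Nc$ and on the position of $\hw$, lower the exponent of $c$ in \eqref{eq:old_samples} to $5/2$, and improve \eqref{eq:old_error} by a factor of $\sqrt{\Nt}$ (see Theorem~\ref{thm:main}).

\textbf{3. Uniform Convergence from the Same Lemmas:}
We recover \cite[Theorem~2]{sohail} in a few lines (see Theorem~\ref{thm:unif}). Its original proof uses symmetrization, contraction, a matrix Khintchine inequality, and Dudley's entropy integral.

\section{Main Results}

This section has two parts. The first concerns recovery of the weights, and the second concerns uniform convergence of the loss.

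\subsection{Sample Complexity of Hamiltonian Parameter Recovery}

The Hamiltonian is $\rmH(\bfw)=\sum_{j=1}^c w_j\rmH_j$, with weights in $\WB:=\{\bfw\in\RR^c:\|\bfw\|\le B\}$. A measurement at time $t\le t_{\max}$ returns $\bfm$ with probability $p(\bfm|t,\bfw)$. The empirical loss $\hL$ is the average negative log-likelihood of the $\Nt\Nc$ outcomes, and $L$ is its expectation (see Definition~\ref{def:model} in Methods). We make the same two assumptions as \cite{sohail}:
\begin{itemize}
\item $\mathsf{A}(i)$: $L$ is $\mu_0$-strongly convex over $\WB$, where $\mu_0>0$.
\item $\mathsf{A}(ii)$: $p(\bfm|t,\bfw)\ge\pmin>0$ for all $\bfm$, all $t\in(0,t_{\max}]$, and all $\bfw\in\WB$.
\end{itemize}
The bounds are expressed through
\[
K:=2t_{\max}h\sqrt{c/\pmin},\qquad\text{where } h:=\max_j\|\rmH_j\|.
\]

\begin{theorem}\label{thm:main}
Assume $\mathsf{A}(i)$ and $\mathsf{A}(ii)$, and let $\varepsilon>0$ and $\delta\in(0,1)$. Let $\Nc\ge1$ be arbitrary and let
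\begin{equation}\label{eq:samples}
\Nt\ge\frac{4K^4}{\varepsilon^2\mu_0^2}\Big(2+3BK+\log\frac1\delta\Big).
\end{equation}
Then $\hL$ is $(1-2\varepsilon)\mu_0$-strongly convex over $\WB$ with probability at least $1-\delta$. If $\varepsilon<1/2$, then with probability at least $1-2\delta$ this strong convexity holds and the minimizer $\hw$ of $\hL$ over $\WB$ satisfies
\begin{equation}\label{eq:error}
\|\hw-\bfw^*\|\le\frac{K}{(1-2\varepsilon)\mu_0}\cdot\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt{\Nt\Nc}}.
\end{equation}
\end{theorem}

\noindent\textit{Recovering the original statement.}
The theorem of \cite{sohail} has content only for $\delta<1/2$, and it treats $B,t_{\max},h,\pmin,\mu_0$ as constants. Then $K=\calO(\sqrt c)$, so the right side of \eqref{eq:samples} is $\calO(c^{5/2}\varepsilon^{-2}\log(1/\delta))$, and \eqref{eq:error} implies \eqref{eq:old_error}. Hence Theorem~\ref{thm:main} contains \cite[Theorem~1]{sohail}. It gives \eqref{eq:old_samples} even if $B$ grows like $\sqrt c$, as is needed to include all weights in $[-1,1]^c$.

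\vspace{5pt}
\noindent\textit{One measurement per time.}
An informal remark after \cite[Theorem~1]{sohail} says that accurate recovery is not possible with $\Nc=1$. Under $\mathsf{A}(i)$ and $\mathsf{A}(ii)$ it is possible, since \eqref{eq:error} then decays as $\Nt^{-1/2}$.

\vspace{5pt}
\noindent\textit{Dependence on the number of qudits.}
An informationally complete measurement on $n$ qudits of dimension $\mathsf d$ has at least $\mathsf d^{2n}$ outcomes, so $\pmin\le\mathsf d^{-2n}$. Once $\pmin$ is made explicit, neither our bounds nor those of \cite{sohail} are polynomial in $n$.

\subsection{Uniform Convergence of the Empirical Loss}

The second theorem needs no convexity.

\begin{theorem}\label{thm:unif}
Assume $\mathsf{A}(ii)$. For all $\Nt,\Nc\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{\bfw\in\WB}\big|\hL(\bfw)-L(\bfw)\big|
\le\sqrt{\frac{2}{\Nt}}\bigg(BK+\Big(1+\sqrt{\log(1/\delta)}\Big)\log\frac1{\pmin}\bigg).
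\]
\end{theorem}

\noindent For fixed model constants, this is $\calO\big((\sqrt c+\sqrt{\log(1/\delta)})/\sqrt{\Nt}\big)$. The bound of \cite[Theorem~2]{sohail} has $c$ in place of $\sqrt c$, and a further term that decays only with $\Nc$.

\section{Discussion}

Three observations shorten the proof. First, a sampled time together with its histogram of outcomes can be treated as one data point. These points are independent, so the Hessian needs only one concentration step. Second, the likelihood depends on $t$ and $\bfw$ only through $t\bfw$, so bounds on derivatives in the weights also give smoothness in time. Third, integration by parts places all the randomness in one factor of an inner product and all the dependence on $\bfw$ in the other. The Cauchy--Schwarz inequality then removes the supremum over $\bfw$.

The method has one cost. Condition \eqref{eq:samples} is linear in the constant $B$, whereas a net depends on $B$ logarithmically. Compared with the explicit constants inside the proof in \cite{sohail}, this is a loss only when $Bt_{\max}h$ is exponentially large in $n$. Appendix~\ref{app:radius} makes the comparison and covers that range as well.

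Locality of the terms $\rmH_j$ and informational completeness play no part in the argument, although they may help in verifying $\mathsf{A}(i)$. It would be interesting to know whether locality allows $\mathsf{A}(ii)$ to be replaced by a condition that does not deteriorate exponentially with $n$.

\section{Methods}

We now define the model and prove the two theorems. The proofs rely on Lemmas~\ref{lem:mean} and~\ref{lem:deriv}, which are stated in Appendix~\ref{app:lemmas} and proved directly after it.

\vspace{2pt}
\noindent\textbf{Notations}: We write $\|\cdot\|$ for the norm of a Euclidean or Hilbert space and for the spectral norm of a matrix, and $\|\cdot\|_\rmF$ for the Frobenius norm. The derivative along a fixed vector $\bfv$ is $\partial_\bfv$. A smooth function is $\mu$-strongly convex over $\WB$ if its Hessian is at least $\mu I$ there.

\begin{definition}[Statistical Model \cite{sohail}]\label{def:model}
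On a finite-dimensional Hilbert space, fix nonzero Hermitian operators $\rmH_1,\dots,\rmH_c$, a density operator $\rho_0$, and a POVM $\{\Lambda_\bfm\}_{\bfm\in\Omega}$. Thus $\Lambda_\bfm\ge0$ and $\sum_\bfm\Lambda_\bfm=I$, and we take $2\le|\Omega|<\infty$. Set
\[
p(\bfm|t,\bfw):=\tr\big(\Lambda_\bfm\,e^{-\imag t\rmH(\bfw)}\rho_0\,e^{\imag t\rmH(\bfw)}\big).
\]
The times $t_1,\dots,t_{\Nt}$ are independent draws from a distribution $\pi$ on $(0,t_{\max}]$. Given the times, the outcomes $\bfm_{(i,k)}$, for $i\le\Nt$ and $k\le\Nc$, are independent with laws $p(\cdot|t_i,\bfw^*)$, where $\bfw^*\in\WB$. The empirical and expected losses are
\[
\hL(\bfw):=-\frac1{\Nt\Nc}\sum_{i,k}\log p(\bfm_{(i,k)}|t_i,\bfw)
\qquad\text{and}\qquad
L(\bfw):=\EE\,\hL(\bfw).
\]
\end{definition}
\noindent The product measurements of \cite{sohail} are a special case.

\vspace{5pt}
\textit{Normalization:} Replacing $t$ by $t/t_{\max}$ and $\rmH_j$ by $t_{\max}\rmH_j$ changes neither the losses nor $K$. We therefore take $t_{\max}=1$ in all proofs. Define the vector-valued function
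\[
\ell(\bfx):=\big(-\log p(\bfm|1,\bfx)\big)_{\bfm\in\Omega}\in\RR^\Omega,
\]
and let $q_i\in\RR^\Omega$ be the empirical distribution of the outcomes at time $t_i$. The pairs $(t_i,q_i)$ are independent, and $\|q_i\|\le1$. Since $p(\bfm|t,\bfw)=p(\bfm|1,t\bfw)$,
\begin{equation}\label{eq:loss}
\hL(\bfw)=\frac1{\Nt}\sum_{i=1}^{\Nt}\langle q_i,\ell(t_i\bfw)\rangle.
\end{equation}
By $\mathsf{A}(ii)$, $\ell$ is smooth on a ball slightly larger than $\WB$, so $\nabla^2L=\EE\,\nabla^2\hL$ on $\WB$.

\subsection{Proof of Theorem \ref{thm:main}}

\textit{Proof Outline}: We write $\bfv^\intercal\nabla^2\hL(\bfw)\bfv$ as an inner product $\langle\bar X,g\rangle$, where the sample mean $\bar X$ does not depend on $(\bfw,\bfv)$ and the vector $g$ is not random. Lemma~\ref{lem:deriv} bounds $g$, and Lemma~\ref{lem:mean} then gives strong convexity. A second use of Lemma~\ref{lem:mean} bounds the gradient at $\bfw^*$, which controls the error as in \cite{sohail}.

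For $\bfw\in\WB$ and a unit vector $\bfv$, let $f(t):=t^2(\partial_\bfv^2\ell)(t\bfw)$ for $t\in[0,1]$. By \eqref{eq:loss},
\[
\bfv^\intercal\nabla^2\hL(\bfw)\bfv=\frac1{\Nt}\sum_{i=1}^{\Nt}\langle q_i,f(t_i)\rangle.
\]
Put $\sigma:=2+3BK$. Since $f'(t)=2t(\partial_\bfv^2\ell)(t\bfw)+t^2(\partial_\bfw\partial_\bfv^2\ell)(t\bfw)$, Lemma~\ref{lem:deriv} gives
\begin{equation}\label{eq:f}
\|f(t)\|\le2K^2\qquad\text{and}\qquad\|f'(t)\|\le4K^2+6BK^3=2K^2\sigma.
\end{equation}
In the Hilbert space $L^2([0,1];\RR^\Omega)$, define
\[
X_i(s):=\sqrt{2\sigma}\,e^{\sigma(s-t_i)}\,\mathbf 1\{s\le t_i\}\,q_i
\qquad\text{and}\qquad
g_{\bfw,\bfv}:=\frac{f'+\sigma f}{\sqrt{2\sigma}}.
\]
The exponential weight serves to balance the two bounds in \eqref{eq:f}. Because $f(0)=0$,
\[
\langle X_i,g_{\bfw,\bfv}\rangle
=\int_0^{t_i}\frac{\rmd}{\rmd s}\Big[e^{\sigma(s-t_i)}\langle q_i,f(s)\rangle\Big]\,\rmd s
=\langle q_i,f(t_i)\rangle.
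\]
The $X_i$ are independent, do not involve $(\bfw,\bfv)$, and satisfy $\|X_i\|^2=(1-e^{-2\sigma t_i})\|q_i\|^2\le1$. By \eqref{eq:f}, we have $\|g_{\bfw,\bfv}\|\le2K^2\sqrt{2\sigma}$ and $|\langle X_i,g_{\bfw,\bfv}\rangle|\le2K^2$. Apply Lemma~\ref{lem:mean} to the set of all $g_{\bfw,\bfv}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:hessian}
\sup_{\bfw\in\WB}\big\|\nabla^2\hL(\bfw)-\nabla^2L(\bfw)\big\|
\le2K^2\,\frac{\sqrt{2\sigma}+\sqrt{2\log(1/\delta)}}{\sqrt{\Nt}}
\le4K^2\sqrt{\frac{\sigma+\log(1/\delta)}{\Nt}}.
\end{equation}
By \eqref{eq:samples}, the right side is at most $2\varepsilon\mu_0$. Together with $\mathsf{A}(i)$, this proves the first assertion.

For the second assertion, condition on the times. The gradient $\nabla\hL(\bfw^*)$ is the average of the $\Nt\Nc$ independent vectors $-\nabla_\bfw\log p(\bfm_{(i,k)}|t_i,\bfw^*)$. Each has norm at most $K$ by Lemma~\ref{lem:deriv}. Each has mean $-\sum_\bfm\nabla_\bfw p(\bfm|t_i,\bfw^*)=0$, since the probabilities sum to one for every $\bfw\in\RR^c$. Divide these vectors by $K$ and apply Lemma~\ref{lem:mean}, with $G$ the unit ball and $a=b=1$. With probability at least $1-\delta$, conditionally and hence unconditionally,
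\begin{equation}\label{eq:score}
\|\nabla\hL(\bfw^*)\|\le K\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt{\Nt\Nc}}.
\end{equation}
A minimizer over the convex set $\WB$, whether interior or not, satisfies $\langle\nabla\hL(\hw),\hw-\bfw^*\rangle\le0$. On the event of strong convexity, it follows that
\[
(1-2\varepsilon)\mu_0\|\hw-\bfw^*\|^2
\le\langle\nabla\hL(\hw)-\nabla\hL(\bfw^*),\hw-\bfw^*\rangle
\le\|\nabla\hL(\bfw^*)\|\,\|\hw-\bfw^*\|.
\]
Inequalities \eqref{eq:hessian} and \eqref{eq:score} hold together with probability at least $1-2\delta$, and \eqref{eq:error} follows. \qed

\subsection{Proof of Theorem \ref{thm:unif}}

\textit{Proof Outline}: We treat the loss as we treated its Hessian. One extra coordinate carries the value at $t=0$, and the exponential weight is not needed.

Let $b:=\log(1/\pmin)$, so that all entries of $\ell$ lie in $[0,b]$ on $\WB$. In $\RR\oplus L^2([0,1];\RR^\Omega)$, define
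\[
X_i:=\frac1{\sqrt2}\Big(\frac{\langle q_i,\ell(0)\rangle}{b},\ s\mapsto\mathbf 1\{s\le t_i\}\,q_i\Big)
\qquad\text{and}\qquad
g_\bfw:=\sqrt2\,\Big(b,\ s\mapsto\frac{\rmd}{\rmd s}\ell(s\bfw)\Big).
\]
Then $\|X_i\|\le1$, and $\|g_\bfw\|\le\sqrt2\,(b+BK)$ by Lemma~\ref{lem:deriv}. The fundamental theorem of calculus gives $\langle X_i,g_\bfw\rangle=\langle q_i,\ell(t_i\bfw)\rangle\in[0,b]$. The theorem now follows from \eqref{eq:loss} and Lemma~\ref{lem:mean}. \qed

\begin{thebibliography}{99}

\bibitem{sohail}
M.~A. Sohail, R.~R. Sudharshan, S.~S. Pradhan, and A.~Rao, ``Quantum Hamiltonian-based generative modeling of single-cell transcriptomics for gene regulatory network inference,'' arXiv:2602.19496, 2026.

\bibitem{mei}
S.~Mei, Y.~Bai, and A.~Montanari, ``The landscape of empirical risk for non-convex losses,'' arXiv:1607.06534, 2016.

\bibitem{foster}
D.~J. Foster, A.~Sekhari, and K.~Sridharan, ``Uniform convergence of gradients for non-convex learning and optimization,'' arXiv:1810.11059, 2018.

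\bibitem{wilde}
F.~Wilde, A.~Kshetrimayum, I.~Roth, D.~Hangleiter, R.~Sweke, and J.~Eisert, ``Scalably learning quantum many-body Hamiltonians from dynamical data,'' arXiv:2209.14328, 2022.

\bibitem{krastanov}
S.~Krastanov, S.~Zhou, S.~T. Flammia, and L.~Jiang, ``Stochastic estimation of dynamical variables,'' \emph{Quantum Science and Technology}, vol.~4, 035003, 2019.

\bibitem{kwon}
H.~Kwon, S.~H. Lie, and L.~Jiang, ``Universal sample complexity bounds in quantum learning theory via Fisher information matrix,'' arXiv:2602.21510, 2026.

\bibitem{ning}
N.~Ning, ``Constructive finite-sample collective quantum inference,'' arXiv:2611.36341, 2026.

\bibitem{koksma}
J.~F. Koksma, ``Een algemeene stelling uit de theorie der gelijkmatige verdeeling modulo 1,'' \emph{Mathematica B (Zutphen)}, vol.~11, pp.~7--11, 1942/43.

\bibitem{zaremba}
S.~K. Zaremba, ``Some applications of multidimensional integration by parts,'' \emph{Annales Polonici Mathematici}, vol.~21, pp.~85--96, 1968.

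\bibitem{kawaguchi}
K.~Kawaguchi, Y.~Bengio, V.~Verma, and L.~P. Kaelbling, ``Generalization in machine learning via analytical learning theory,'' arXiv:1802.07426, 2018.

\bibitem{mishra}
S.~Mishra and T.~K. Rusch, ``Enhancing accuracy of deep learning algorithms by training with low-discrepancy sequences,'' arXiv:2005.12564, 2020.

\bibitem{bartlett}
P.~L. Bartlett and S.~Mendelson, ``Rademacher and Gaussian complexities: Risk bounds and structural results,'' \emph{Journal of Machine Learning Research}, vol.~3, pp.~463--482, 2002.

\bibitem{gretton}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola, ``A kernel two-sample test,'' \emph{Journal of Machine Learning Research}, vol.~13, pp.~723--773, 2012.

\bibitem{mcdiarmid}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, pp.~148--188, Cambridge University Press, 1989.

\bibitem{wilcox}
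R.~M. Wilcox, ``Exponential operators and parameter differentiation in quantum physics,'' \emph{Journal of Mathematical Physics}, vol.~8, pp.~962--982, 1967.

\bibitem{braunstein}
S.~L. Braunstein and C.~M. Caves, ``Statistical distance and the geometry of quantum states,'' \emph{Physical Review Letters}, vol.~72, pp.~3439--3443, 1994.

\end{thebibliography}

\appendix

\subsection{Useful Lemmas}\label{app:lemmas}

\begin{lemma}[Sample means in Hilbert space; cf.\ \cite{bartlett,gretton}]\label{lem:mean}
Let $X_1,\dots,X_N$ be independent random vectors in the unit ball of a real separable Hilbert space, with average $\bar X$. Let $G$ be a fixed set of vectors such that $\|g\|\le a$ and $|\langle X_i,g\rangle|\le b$ for all $g\in G$ and all possible values of each $X_i$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{g\in G}|\langle\bar X-\EE\bar X,g\rangle|\le\frac{a+b\sqrt{2\log(1/\delta)}}{\sqrt N}.
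\]
\end{lemma}

\begin{lemma}[Derivatives of the log-likelihood]\label{lem:deriv}
Assume $\mathsf{A}(ii)$ and $t_{\max}=1$. For all unit vectors $\bfv_1,\bfv_2,\bfv_3\in\RR^c$, everywhere on $\WB$,
\[
\|\partial_{\bfv_1}\ell\|\le K,\qquad
\|\partial_{\bfv_1}\partial_{\bfv_2}\ell\|\le2K^2,\qquad
\|\partial_{\bfv_1}\partial_{\bfv_2}\partial_{\bfv_3}\ell\|\le6K^3.
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:mean}}

Call the supremum $\Phi$. By independence, $\EE\|\bar X-\EE\bar X\|^2=N^{-2}\sum_i\EE\|X_i-\EE X_i\|^2\le1/N$. The Cauchy--Schwarz inequality therefore gives $\EE\Phi\le a/\sqrt N$.

McDiarmid's inequality \cite{mcdiarmid} states that if a function $\Phi$ of $N$ independent variables changes by at most $\gamma$ when any one variable is changed, then $\Pr\{\Phi>\EE\Phi+u\}\le\exp(-2u^2/(N\gamma^2))$ for $u>0$. Here it applies with $\gamma=2b/N$. Take $u=b\sqrt{2\log(1/\delta)/N}$. \qed

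\subsection{Proof of Lemma \ref{lem:deriv}}

For $S\subseteq\{1,2,3\}$, write $\partial_S:=\prod_{j\in S}\partial_{\bfv_j}$. Let $U_s(\bfx):=e^{-\imag s\rmH(\bfx)}$ for $s\ge0$, and let $\lambda:=h\sqrt c$, so that $\|\rmH(\bfv_j)\|\le\lambda$. We claim that $\|\partial_SU_s\|\le(s\lambda)^{|S|}$. For $S=\emptyset$ this is unitarity. For the inductive step, let $j\notin S$ and apply $\partial_S$ to Duhamel's formula \cite{wilcox},
\[
\partial_{\bfv_j}U_s=-\imag\int_0^sU_{s-u}\,\rmH(\bfv_j)\,U_u\,\rmd u.
\]
By the product rule, the result has norm at most $\lambda\int_0^s\big((s-u)\lambda+u\lambda\big)^{|S|}\rmd u=(s\lambda)^{|S|+1}$, which proves the claim.

As in the usual bound on the Fisher information of a measurement \cite{braunstein}, we write each probability as a squared norm:
\[
P_\bfm:=p(\bfm|1,\cdot)=\|A_\bfm\|_\rmF^2,\qquad\text{where } A_\bfm:=\Lambda_\bfm^{1/2}U_1\rho_0^{1/2}.
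\]
Since $\sum_\bfm\Lambda_\bfm=I$ and $\tr\rho_0=1$, we have $\sum_\bfm\|\partial_SA_\bfm\|_\rmF^2=\|(\partial_SU_1)\rho_0^{1/2}\|_\rmF^2\le\lambda^{2|S|}$. Define vectors in $\RR^\Omega$ by
\[
\alpha_S:=\big(\|\partial_SA_\bfm\|_\rmF/\sqrt{P_\bfm}\big)_\bfm
\qquad\text{and}\qquad
r_S:=\big(\partial_SP_\bfm/P_\bfm\big)_\bfm.
\]
Then $\alpha_\emptyset$ is the all-ones vector, and $\|\alpha_S\|\le\lambda^{|S|}/\sqrt{\pmin}\le(K/2)^{|S|}$ for $S\ne\emptyset$.

Multiply vectors entrywise, and note that $\|yz\|\le\|y\|\,\|z\|$. The product rule and the Cauchy--Schwarz inequality give $|r_S|\le\sum_{R\subseteq S}\alpha_R\,\alpha_{S\setminus R}$ in every entry. For $S\neq\emptyset$, each of these $2^{|S|}$ terms has norm at most $(K/2)^{|S|}$, so $\|r_S\|\le K^{|S|}$. The lemma now follows from
\[
-\partial_{1}\ell=r_1,\qquad
-\partial_{12}\ell=r_{12}-r_1r_2,\qquad
-\partial_{123}\ell=r_{123}-r_{12}r_3-r_{13}r_2-r_{23}r_1+2r_1r_2r_3,
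\]
since the absolute values of the coefficients sum to $1$, $2$, and $6$. \qed

\subsection{Dependence on the Radius}\label{app:radius}

This comparison of hidden constants is not needed for Theorems~\ref{thm:main} and~\ref{thm:unif}, or for deducing the theorems of \cite{sohail} from them. Let $\varepsilon,\delta<1/2$. In our notation, the proof in \cite{sohail} asks that both $\Nt$ and $\Nc$ be at least of order
\begin{equation}\label{eq:old_explicit}
\frac{K^4}{\pmin^2\,\varepsilon^2\mu_0^2}\bigg(c\log_+\frac{42BK^3}{\pmin^{3/2}\varepsilon\mu_0}+\log\frac c\delta\bigg),
\end{equation}
where $\log_+:=\max\{\log,0\}$. Lemma~\ref{lem:deriv} gives $\mu_0\le2K^2$, so the first logarithm exceeds $1$ when $BK\ge1$. Hence the threshold in \eqref{eq:samples} is at most an absolute constant times \eqref{eq:old_explicit} whenever $BK\le c/\pmin^2$. For informationally complete measurements, this includes every model with $2Bt_{\max}h\le\mathsf d^{3n}$.

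For larger $B$, Lemma~\ref{lem:deriv} can be combined with the usual net argument \cite{mei,sohail}. Let $\eta:=\varepsilon\mu_0/(4K^2\sigma)<1$, and consider $Z(\bfw,\bfv):=\bfv^\intercal(\nabla^2\hL(\bfw)-\nabla^2L(\bfw))\bfv$ for $\bfw\in\WB$ and $\|\bfv\|\le1$. Moving $\bfw$ by at most $\eta B$ and $\bfv$ by at most $\eta$ changes $Z$ by at most $2\eta(6BK^3+4K^2)=\varepsilon\mu_0$. It is thus enough to have $|Z|\le\varepsilon\mu_0$ on a net of at most $(3/\eta)^{2c}$ pairs. By McDiarmid's inequality with $\gamma=4K^2/\Nt$, each pair fails with probability at most $2\exp(-\Nt\varepsilon^2\mu_0^2/(8K^4))$. So Theorem~\ref{thm:main} also holds with \eqref{eq:samples} replaced by
\[
\Nt\ge\frac{8K^4}{\varepsilon^2\mu_0^2}\Big(2c\log\frac3\eta+\log\frac2\delta\Big).
\]
When $BK\ge1$ we have $3/\eta\le60BK^3/(\varepsilon\mu_0)$, so this threshold is at most an absolute constant times \eqref{eq:old_explicit}.

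\end{document}
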